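\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}

\title{Convex neural codes of large dimension\\ whose proper images are all planar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curto and Youngs showed that a surjective code map arising from a neural ring homomorphism cannot raise the minimal embedding dimension of a convex code, and Jeffs extended this to all morphisms of codes. We show that these inequalities have no converse. For every $m\ge2$ we construct a code on $O(m^2)$ neurons whose minimal embedding dimension, for open convex sets, is exactly $m$, while its image under every surjective morphism other than an isomorphism is convex in the plane. Thus the excluded minors for planar convexity attain every finite dimension $m\ge3$. The same codes become planar when one non-maximal codeword is added. The plane cannot be replaced by the line: among convex codes containing the all-zeros word, those whose proper images are all convex on the line have bounded dimension.
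\end{abstract}

\tableofcontents

\section{Introduction}

One aim of the mathematical study of neural coding is to recover the space of stimuli from the activity of neurons alone. A \emph{neural code} lists the sets of neurons that fire together. When each neuron fires on an open convex region of $\R^d$, as place cells approximately do, the code is called \emph{convex}. The least such $d$ is its \emph{minimal embedding dimension} $d(\C)$, and it bounds from below the dimension of any Euclidean stimulus space that could have produced the code in this way.

This number is hard to compute, so it is useful to compare a code with simpler ones. Working with the neural ring of \cite{CIVY}, Curto and Youngs \cite{CY} defined \emph{neural ring homomorphisms} and proved that the corresponding surjective code maps $\C\to\D$ satisfy
\begin{equation}\label{eq:CY}
d(\D)\le d(\C).
\end{equation}
They also observed that equality holds for neural ring isomorphisms, and that inclusions can change the dimension greatly. Jeffs \cite{Jmor} extended \eqref{eq:CY} to \emph{morphisms}, which may form new neurons as products of old ones. The images of $\C$ under surjective morphisms that are not isomorphisms will be called its \emph{proper images}; they are also known as its proper minors \cite{JLY,JT}. A proper image can retain almost everything about $\C$. For instance, it may forget a single neuron while recording all of that neuron's proper intersections with the others. One might therefore hope that the best lower bound supplied by \eqref{eq:CY} is close to the truth.

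Two standard families of high-dimensional codes support this hope.
\begin{enumerate}
\item \textbf{The punctured cube.} The code $\{0,1\}^n\setminus\{11\cdots1\}$ has dimension $n-1$ for $n\ge3$ (see \cite{CY}). Deleting any neuron makes it planar, so neural ring homomorphisms alone do not detect its dimension. Morphisms nearly do: multiplying the other neurons by the last one gives the punctured cube on $n-1$ neurons.
\item \textbf{Sunflower codes.} The code $\mathcal S_n$ of \cite{Jdim} has dimension $n$. It has one neuron whose deletion makes it planar, but deleting any other neuron gives $\mathcal S_{n-1}$.
\end{enumerate}
There are also non-convex codes whose proper images are all convex \cite{Jmor,JLY}, but these do not say how far a \emph{finite} dimension can exceed the dimensions of the proper images.

A similar issue arises for inclusions. Adding non-maximal codewords raises $d(\C)$ by at most one \cite{CGIK}. This bound is attained in every dimension \cite{JLY}, and it fails for closed convex sets \cite{GJMS}. It places no limit on how far the dimension can fall.

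\medskip
\noindent\textbf{Questions.} Is the dimension of a convex code bounded by some function of the dimensions of its proper images? How much of the dimension can depend on one non-maximal codeword?
\medskip

Our main result, Theorem~\ref{thm:main}, gives for every $m\ge2$ a code of dimension exactly $m$ all of whose proper images are planar, and which becomes planar when one non-maximal codeword is added. To our knowledge, no unbounded finite gap between a code and all of its proper images was previously known. Theorem~\ref{thm:line} and Corollary~\ref{cor:line} show that no such gap occurs when the proper images are convex on the line. Throughout, realizations consist of open sets and codes contain the all-zeros word.

The paper is arranged as follows. Section~\ref{sec:images} reviews maps between codes, reduces the problem to finding a code with one suitably placed missing word, and collects three geometric lemmas. In Section~\ref{sec:main} we state Theorem~\ref{thm:main}, construct the codes, and prove the theorem. Section~\ref{sec:line} treats the line.

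\section{Neural rings and proper images}\label{sec:images}

We identify a binary word with its set of active neurons. A \emph{code} is a family of subsets of a finite set of neurons that contains $\emptyset$. Given sets $U_i\subset\R^d$, the \emph{codeword of a point} $x$ is $\{i\mid x\in U_i\}$. The sets \emph{realize} $\C$ if they are open and convex and the codewords of the points of $\R^d$ are exactly the members of $\C$. We call $\C$ \emph{planar} if $d(\C)\le2$.

The \emph{neural ring} $R_\C$ is the ring of functions $\C\to\F_2$, together with its coordinate functions, called \emph{variables}. A code map $q:\C\to\D$ has a pullback $q^*:R_\D\to R_\C$, given by $f\mapsto f\circ q$. We write $y_i$ for the variables of $R_\C$ and $x_j$ for those of $R_\D$.

\begin{definition}
The pullback $q^*$ is a \emph{neural ring homomorphism} \cite{CY} if each $q^*(x_j)$ is $0$, $1$ or a variable. The map $q$ is a \emph{morphism} \cite{Jmor} if each $q^*(x_j)$ is $0$ or a possibly empty product of variables. In either setting, an \emph{isomorphism} is a map having an inverse of the same kind. A \emph{proper image} of $\C$ is the target of a surjective morphism from $\C$ that is not an isomorphism.
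\end{definition}

The next proposition lets us control all proper images at once. It concerns codes that contain every word at Hamming distance one from $\{0\}$.

\begin{proposition}\label{prop:hole}
Let $\C$ be a code with a neuron $0$ that belongs to every nonempty codeword, and suppose that $\{0,\nu\}\in\C$ for each neuron $\nu\ne0$. Let $q:\C\to\D$ be a surjective morphism. Then either $q^*$ has an inverse that sends variables to variables, or $d(\D)\le d(\C\cup\{\{0\}\})$.
\end{proposition}

\begin{proof}
Since $q$ is surjective, $q^*$ is injective. If every $y_i$ has the form $q^*(x_j)$, the first alternative follows.

Suppose that some $y_i$ does not have this form. Represent each $q^*(x_j)$ by $0$ or a squarefree monomial $f_j$. Then $f=(f_j)$ extends $q$ to all binary words. If $i=0$, no $f_j$ is $y_0$, so $f(\{0\})=f(\emptyset)$. If $i\ne0$, then $y_0y_i=y_i$ in $R_\C$, so no $f_j$ is $y_i$ or $y_0y_i$, and $f(\{0\})=f(\{0,i\})$. In both cases $\D=f(\C\cup\{\{0\}\})$.

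Given a realization of $\C\cup\{\{0\}\}$ in $\R^d$, assign to neuron $j$ the intersection of the sets named in $f_j$, using $\R^d$ if $f_j=1$ and $\emptyset$ if $f_j=0$. This realizes $\D$.
\end{proof}

\subsection{Convex realizations: a closer look}

Our first lemma is a local form of the chipping argument of \cite[Lemma 3.1]{CGIK}. Call a nonempty codeword $c$ \emph{exposed} in a realization if there are an open ball $Y$ and an open neighborhood $O$ of a point of $\partial Y$ such that $U_i\cap O=Y\cap O$ for $i\in c$, and $U_i\cap O=\emptyset$ for $i\notin c$.

\begin{lemma}\label{lem:chip}
If $\C$ has a realization in $\R^d$ with $d\ge2$, then so does any code obtained by adding to $\C$ subsets of codewords exposed in that realization.
\end{lemma}

\begin{proof}
Let $c'\subset c$, with $c,Y,O$ as above. Choose a closed half-space $Z$ cutting off a small nonempty cap $Y\cap Z$, with $\overline Y\cap Z\subset O$. For $i\in c$, this cap is both open and closed in the connected set $U_i\cap Z$, so it equals $U_i\cap Z$. Replace $U_i$ by $U_i\setminus Z$ for $i\in c\setminus c'$. The codeword changes from $c$ to $c'$ on the cap, and changes nowhere else. The word $c$ is still exposed beside the cap, and the other exposed codewords are unaffected. We may therefore repeat the operation.
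\end{proof}

The second lemma forces a union of receptive fields to be convex; arguments with the same purpose appear in \cite{CJLRS,JLY}. We use the Tietze--Nakajima theorem \cite{Nak,Tie}: a closed connected set $S\subset\R^d$ is convex if each of its points has a neighborhood whose intersection with $S$ is convex.

\begin{lemma}\label{lem:glue}
Let an open convex set $U_0$ be the union of open convex sets $U_\nu$. If $G\subset U_0$ is open and connected, and every $G\cap U_\nu$ is convex, then $G$ is convex.
\end{lemma}

\begin{proof}
Each set $\overline G\cap U_\nu=\overline{G\cap U_\nu}\cap U_\nu$ is convex. Join two given points of $G$ by a path in $G$, and let $Q\subset U_0$ be its compact convex hull. Let $S$ be the component of $\overline G\cap Q$ containing the path. Each convex set $\overline G\cap Q\cap U_\nu$ lies in $S$ or misses it, so $S$ is convex by the Tietze--Nakajima theorem. Thus $\overline G$ contains every segment with endpoints in $G$, and taking limits shows that $\overline G$ is convex.

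The interior of $\overline G$ contains $G$ and lies in $U_0$. Any point of this interior lies in some $U_\nu$, and hence in the interior of $\overline{G\cap U_\nu}$, which is $G\cap U_\nu$. So $G$ is the interior of $\overline G$, and is convex.
\end{proof}

The third lemma thickens a drawing in the plane. Let $\sigma_1,\dots,\sigma_N$ be a list of lines and closed rays, called \emph{strands}; repetitions are allowed. A \emph{vertex} is an endpoint of a ray or a common point of two non-collinear strands. An \emph{edge} is a component of what remains of $\bigcup\sigma_k$ when the vertices are removed. Vertices and edges are called \emph{cells}. For a cell $F$, put $\tau_F=\{k\mid F\subset\sigma_k\}$. A \emph{tail} of $\tau\subset[N]$ is a set of the form $\tau\cap\{k,\dots,N\}$.

Given $\gamma>0$, call a point \emph{clear} if it is a vertex, or if it lies on an edge at distance at least $2\gamma$ from all vertices.

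\begin{lemma}\label{lem:thick}
For every sufficiently small $\gamma>0$ there are $0<\varepsilon_1<\dots<\varepsilon_N<\gamma$ with the following properties. Let $V_k$ be the open $\varepsilon_k$-neighborhood of $\sigma_k$, and put $\tau(p)=\{k\mid p\in V_k\}$.
\begin{enumerate}
\item[(a)] Disjoint strands have disjoint neighborhoods. If $\sigma_k\cap\sigma_l=\{x\}$, then $V_k\cap V_l$ lies within $\gamma$ of $x$, misses $V_n$ when $x\notin\sigma_n$, and lies in $V_n$ when $x\in\sigma_n$ and $n>k,l$.
\item[(b)] Near a clear point of a cell $F$ we have $\tau(p)=\tau_F$.
\item[(c)] Each cell $F$ has a family $\T(F)$ of nonempty subsets of $\tau_F$, containing $\tau_F$ and closed under taking nonempty tails, such that:
\begin{itemize}
\item every $p$ with $\tau(p)\ne\emptyset$ is within $\gamma$ of a cell $F$ with $\tau(p)\in\T(F)$;
\item every member of $\T(F)$ occurs as $\tau(p)$ within $\gamma$ of each clear point of $F$.
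\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\gamma$ so small that the disc of radius $4\gamma$ about a vertex $x$ contains no other vertex and meets only strands through $x$. Let $\Delta_x$ be the open disc of radius $\gamma$ about $x$. We choose $\varepsilon_N,\varepsilon_{N-1},\dots,\varepsilon_1$ in that order, each small in terms of the earlier choices. Disjoint strands are at positive distance. If $\sigma_k\cap\sigma_l=\{x\}$, then $V_k\cap V_l$ shrinks to $x$ as $\varepsilon_k,\varepsilon_l\to0$. This gives (a).

We impose one more condition when choosing $\varepsilon_k$. Consider the membership patterns of $V_{k+1},\dots,V_N$ in $\Delta_x$. In this disc, the distance to each strand through $x$ is positively homogeneous about $x$. Moving a point slightly away from $x$ therefore preserves the inequalities $\operatorname{dist}<\varepsilon_l$ and makes the inequalities $\operatorname{dist}\ge\varepsilon_l$ strict. So every pattern occurs on an open set, and hence at a point of $\Delta_x$ lying on no strand. Fix one such point for each $x$ and each pattern, and take $\varepsilon_k$ less than their distances to the strands.

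Define $\T(x)$ to be the family of nonempty sets $\tau(p)$ with $p\in\Delta_x$. The condition just imposed makes it closed under nonempty tails. For an edge $F$, let $\T(F)$ consist of the nonempty tails of $\tau_F$.

Suppose that $p$ lies in no $\Delta_x$ and $\tau(p)\ne\emptyset$. By (a), the strands in $\tau(p)$ lie on one line. The nearest point to $p$ on any of them is not a vertex, so it is the foot $p'$ of the perpendicular from $p$ to that line. If $F$ is the edge containing $p'$, then
\[
\tau(p)=\{k\in\tau_F\mid \varepsilon_k>|p-p'|\}.
\]
Moving $p$ along the perpendicular through a clear point of $F$ produces every nonempty tail. This proves (b) and (c) for edges, and for vertices they follow from the definitions.
\end{proof}

\section{Codes whose proper images are planar}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $m\ge2$ there is a code $\C_m$ on $4m^2+18m+2$ neurons with the following properties.
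\begin{enumerate}
\item $\C_m$ is convex, and $d(\C_m)=m$.
\item Adding one non-maximal codeword to $\C_m$ gives a planar code.
\item Every proper image of $\C_m$ is planar. So is the target of every surjective code map from $\C_m$ whose pullback is a neural ring homomorphism but not a neural ring isomorphism.
\end{enumerate}
\end{theorem}

By \eqref{eq:CY}, the codes with $d(\C)\le k$ are closed under taking images. An \emph{excluded minor} for this class is a code outside it whose proper images all lie inside it. Parts 1 and 3 immediately give the following.

\begin{corollary}
For all $2\le k<m$, the class of codes that are convex in dimension $k$ has an excluded minor of dimension exactly $m$. In particular, the dimension of a convex code is not bounded by any function of the largest dimension of its proper images.
\end{corollary}

The code $\C_m$ comes from two arrangements. The first lies in a planar disc with $m$ long spikes. The second fills a ball in $\R^m$, with the spikes placed along the coordinate axes. After small modifications, the two arrangements have the same code, but only the second has convex union. We will show that a convex union supplies a separating functional for each spike, and that the incidences among the strands make the matrix of these functionals diagonally dominant.

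Several ingredients have precedents. Convex unions were studied at the level of nerves in \cite{JN}, and separating hyperplanes attached to petals underlie the sunflower bounds of \cite{Jdim}. Our way of locating points on segments is an instance of order-forcing \cite{JLY}. Realizability problems for oriented matroids were encoded in codes in \cite{KLR}, and non-convex polygons were shown to carry non-stretchable configurations in \cite{AKPV}.

\subsection{The two arrangements}

Fix $m\ge2$ and put $R=2m+1$.

\medskip
\noindent\textbf{The central configuration.} Let $o=(0,1)$ and $u_j=(j,0)$ for $j\in[m]$. For $I\subset[m]$ put
\[
p_I=\frac{o+\sum_{i\in I}u_i}{|I|+1},\qquad z=p_{[m]},\qquad z_j=p_{[m]\setminus j}.
\]
An \emph{arc} is a nonempty set of cyclically consecutive elements of $[m]$. An \emph{end} of an arc $I$ is an element $i\in I$ such that $I\setminus i$ is empty or an arc. Thus every $j$ is an end of $[m]$. For each arc $I$ and end $i$, let $E(I,i)$ be the line through $p_{I\setminus i}$ and $u_i$; it contains $p_I$. If $|I|\ge2$, then $I$ has at least two ends. The corresponding lines meet only at $p_I$, because $p_I$ is not on the horizontal axis.

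\medskip
\noindent\textbf{The large sets in the plane.} Let $W$ be an open disc of radius $R$ that contains the origin at distance $1$ from its boundary. Choose $v_1,\dots,v_m\in\partial W$ near the boundary point closest to the origin, so that $-Rv_j\in W$. Choose them so that no two are parallel and none is parallel to a line $E(I,i)$. The \emph{axes} are the lines $\R v_j$, together with the \emph{central axes}, which are the lines through the origin parallel to some $E(I,i)$.

Cut a closed cap $Q_j$ from $\overline W$ by a chord parallel to the tangent at $v_j$. Take the caps so small that they are disjoint, that $Q_j$ meets no axis except $\R v_j$, and that $Q_j\cap\R v_j=[s_j,1]v_j$ with $\frac12<s_j<1$. Put $H_j=W\setminus Q_j$.

Let $K_j$ be the open $\kappa$-neighborhood of the segment $[1,R]v_j$. For small $\kappa$, the sets $\overline K_j$ are disjoint, $\overline K_j$ meets no axis except $\R v_j$, we have $\overline K_j\cap\overline W\subset Q_j$, and $s_j'=1-\kappa/|v_j|$ exceeds $s_j$. Fix $\theta_j\in(s_j,s_j')$, and put
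\[
P=W\cup K_1\cup\dots\cup K_m.
\]

\noindent\textbf{The large sets in $\R^m$.} Let $\pi:\R^m\to\R^2$ be the linear map with $\pi e_j=v_j$. Choose linear right inverses $L_0,L_1,\dots,L_m$ of $\pi$ such that $L_jv_j=e_j$ for $j\ge1$. For numbers $1<\alpha<\beta<R<R'$, let $X$ be the open ball of radius $R'$ about the origin, and put
\[
\widehat K_j=\{\xi\in X\mid\xi_j>\alpha\},\qquad
\widehat W=\{\xi\in X\mid \xi_i<\beta\text{ for all }i\},\qquad
\widehat H_j=\{\xi\in\widehat W\mid\xi_j<s_j\}.
\]
These sets cover $X$. Take $\alpha$ and $R'$ so close to $R$ that the closure of $\widehat K_j$ lies within $\frac14$ of $Re_j$ and misses $L_0\ell$ for every central axis $\ell$. This is possible because $\pi(Re_j)\notin\ell$.

\medskip
\noindent\textbf{Backgrounds.} We also use $W,H_j,K_j$ as names of neurons. In either space, the \emph{background} of a point is its codeword on these neurons. Put
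\[
B=\{W,H_1,\dots,H_m\},\qquad B_j^1=B\setminus\{H_j\},\qquad B_j^2=B_j^1\cup\{K_j\},\qquad B_j^3=\{K_j\}.
\]
These \emph{standard} backgrounds are exactly the ones that occur in $P$. In $X$, the background is $B_j^2$ or $B_j^3$ on $\widehat K_j$, and is a subset of $B$ elsewhere. Along the $j$th axes the backgrounds are as follows.
\[
\begin{array}{c|cccc}
 & B & B_j^1 & B_j^2 & B_j^3\\ \hline
sv_j\in P & s<s_j & s_j\le s\le s_j' & s_j'<s<1 & s\ge1\\
se_j\in X & s<s_j & s_j\le s\le\alpha & \alpha<s<\beta & s\ge\beta
\end{array}
\]
Call $-R,0,\theta_j,R$ the \emph{marks}. A \emph{marked interval} is a nonempty closed interval $J$, possibly a point or unbounded, whose finite endpoints are marks. The two rows agree at the marks, so they display the same set $\B_j(J)$ of backgrounds as $s$ ranges over $J$.

The \emph{samples} are the points $sv_j$ and $se_j$ with $s$ a mark, together with one point of background $B_j^2$ on each of $\R v_j$ and $\R e_j$. Every member of $\B_j(J)$ occurs at a sample in $Jv_j$ and at a sample in $Je_j$.

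Fix $\lambda>0$ so small that the following hold.
\begin{enumerate}
\item[(L1)] The $\lambda$-ball about each sample lies in $P$ or $X$, respectively, and has constant background.
\item[(L2)] For each marked interval $J$, points of $P$ within $\lambda$ of $Jv_j$ and points of $X$ within $\lambda$ of $Je_j$ have backgrounds in $\B_j(J)$.
\item[(L3)] For each central axis $\ell$, points of $P$ within $\lambda$ of $\ell$ have background $B$, and points of $X$ within $\lambda$ of $L_0\ell$ have background contained in $B$.
\item[(L4)] Each standard background occurs at points $p\in P$ and $\xi\in X$ such that $p$ and $\pi\xi$ are farther than $\lambda$ from every axis.
\item[(L5)] The open $\lambda$-neighborhood of each axis meets $P$ in a convex set.
\end{enumerate}
Conditions (L1)--(L3) follow from the choices above by compactness. Condition (L4) holds because every standard background occurs on an open set in both spaces. For (L5), the strip about a central axis meets $P$ only in $W$. In the strip about $\R v_j$, the perpendicular cross-section through the sample of background $B_j^2$ lies in $W\cap K_j$. For small $\lambda$, the part of $P$ in the strip lies in $W$ on one side of this cross-section and in $K_j$ on the other. A segment joining the two sides passes through the cross-section, and so stays in $P$.

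\medskip
\noindent\textbf{The strands.} Shrink the central configuration toward the origin by a factor $\rho>0$, to be chosen below, keeping the names of its points and lines. Put
\[
a_j=u_j+Rv_j,\qquad b_j=u_j-Rv_j,\qquad t_j=\frac{2m\theta_j}{R-\theta_j}\in(0,1),
\]
\[
r_j=\frac{mz_j+\frac12t_ja_j}{m+\frac12t_j}=\Big(1-\frac{\theta_j}R\Big)z_j+\frac{\theta_j}Ra_j,
\qquad
w_j=\frac{mz_j+t_ju_j}{m+t_j}.
\]
Since $u_j=\frac12(a_j+b_j)$, the point $w_j$ lies on the segment $[r_j,b_j]$. Since $z=(mz_j+u_j)/(m+1)$ and $t_j<1$, it also lies strictly between $z_j$ and $z$.

We list the strands $\sigma_1,\dots,\sigma_N$ in six groups, in the following order.
\begin{enumerate}
\item For each $j$, the line through $a_j$ and $b_j$, followed by its two rays with endpoint $u_j$.
\item For each $j$, the line $E(\{j\},j)$, followed by its two rays with endpoint $p_{\{j\}}$.
\item The lines $E(I,i)$ with $|I|\ge2$, in order of increasing $|I|$.
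\item For each $j$, the line $M_j$ through $z_j$ and $a_j$, followed by its two rays with endpoint $r_j$. The ray containing $a_j$ is called $M_j^+$.
\item For each $j$, the ray $S_j$ from $r_j$ through $b_j$.
\item For each $j$, the ray $T_j$ from $w_j$ through $z_j$. Note that $z\notin T_j$.
\end{enumerate}
Group 3 has $2m(m-2)+m$ members, so $N=2m^2+8m$. The strands with index $j$ in groups 1, 4 and 5 have \emph{type $j$}. The remaining strands have \emph{type $0$}.

As $\rho\to0$, the lines carrying strands of type $j\ge1$ converge to $\R v_j$, and those carrying strands of type $0$ converge to central axes. Thus, for small $\rho$, strands of different types are not parallel. The strands of type $j$ lie on the three side lines of the triangle $a_jb_jr_j$, which is nondegenerate because $v_j$ is not parallel to $E([m],j)$. The vertices $b_j,r_j,a_j$ tend to $-Rv_j,\theta_jv_j,Rv_j$. All other vertices, which we call \emph{inner}, tend to the origin.

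The \emph{shadow} $F^\circ$ of a vertex $F$ is this limit. The shadow of a bounded edge is the segment between the shadows of its endpoints. The shadow of an unbounded edge is the ray of the corresponding axis that starts at the shadow of its endpoint and points in the limiting direction.

If $F$ lies on a strand of type $j\ge1$, then $F^\circ=Jv_j$ for a marked interval $J$, and we put $\B(F)=\B_j(J)$. If $F$ lies on a strand of type $0$, we put $\B(F)=\{B\}$. Only inner vertices can lie on strands of several types, and there the definitions agree.

\medskip
\noindent\textbf{The thin sets.} Fix $0<\delta<\lambda/(2N)$, and then $0<\eta<\lambda$ with $\|L_i\|\eta<\delta/2$ for all $i$. By the convergence just described, we may take $\rho$, and afterwards $\gamma$, so small that Lemma~\ref{lem:thick} applies and the following hold.
\begin{enumerate}
\item[(S1)] The $\gamma$-discs about the vertices lie in $P$. Every point of $P\cup\pi X$ within $\gamma$ of a cell $F$ is within $\eta$ of $F^\circ$.
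\item[(S2)] If $x\in F^\circ$ is a sample or the projection of a sample, then $F$ has a clear point whose $\gamma$-disc lies within $\eta$ of $x$.
\item[(S3)] Each unbounded edge $F$ leaves $P$ at a clear point, near which $P$ coincides with a disc and has constant background. If $F$ has type $i$, then $L_iF$ starts in $X$ and leaves it at a point whose projection is clear.
\end{enumerate}
For (S3), note that $F^\circ$ leaves $P$ either at a point of $\partial W$ away from all the caps, or at the tip of the round end of some $K_j$.

Take the sets $V_k$ from Lemma~\ref{lem:thick}. The \emph{planar arrangement} consists of the sets $W,H_j,K_j$ and $V_k\cap P$. The last of these are convex by (S1) and (L5). The \emph{lifted arrangement} consists of $\widehat W,\widehat H_j,\widehat K_j$ and the open convex sets
\[
\widehat V_k=\{\xi\in X\mid \pi\xi\in V_k,\ |\xi-L_i\pi\xi|<k\delta\},\qquad\text{where $i$ is the type of }\sigma_k.
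\]
Put $\widehat\tau(\xi)=\{k\mid\xi\in\widehat V_k\}$. Let $\A$ be the set of codewords of points of $P$, and let $\widehat\A$ be the set of codewords of points of $X$. Neither contains $\emptyset$.

\begin{lemma}\label{lem:compare}
The two arrangements are related as follows.
\begin{enumerate}
\item[(a)] If $\widehat\tau(\xi)$ is nonempty, it is a tail of $\tau(\pi\xi)$.
\item[(b)] $\A$ consists of the standard backgrounds and the sets $b\cup\tau$, where $b\in\B(F)$ and $\tau\in\T(F)$ for some cell $F$.
\item[(c)] $\A\subset\widehat\A$. Every member of $\widehat\A\setminus\A$ is a subset of $B\cup\tau_F$ for an unbounded edge $F$ of type $0$.
\item[(d)] The words $B\cup\tau_F$ in (c) are exposed in the planar arrangement. In both arrangements, every neuron belongs to an exposed codeword.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $p\in V_k\cap V_l$, and let $i,i'$ be the types of these strands. Either $i=i'$, or $p$ is within $\gamma$ of an inner vertex and so $|p|<\eta$. In both cases $|L_ip-L_{i'}p|<\delta$. Therefore, if $\xi\in\widehat V_k$, $\pi\xi\in V_l$ and $l>k$, then
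\[
|\xi-L_{i'}\pi\xi|<(k+1)\delta\le l\delta,
\]
and $\xi\in\widehat V_l$. This proves (a). The same estimate gives
\begin{equation}\label{eq:lift}
\widehat\tau(L_ip)=\tau(p)\quad\text{if $L_ip\in X$ and $\tau(p)$ contains a strand of type $i$.}
\end{equation}

(b) By (S1) and (L4), each standard background occurs outside all thin sets, in both arrangements. Let $p\in P$ have $\tau(p)\ne\emptyset$. Lemma~\ref{lem:thick} gives a cell $F$ within $\gamma$ of $p$ with $\tau(p)\in\T(F)$. The background of $p$ lies in $\B(F)$ by (S1), (L2) and (L3).

Conversely, let $b\in\B(F)$ and $\tau\in\T(F)$. There is a sample in $F^\circ$ with background $b$; for type $0$ we use the origin. By (S2) and Lemma~\ref{lem:thick}, some point $p$ within $\eta$ of this sample has $\tau(p)=\tau$. By (L1), its codeword is $b\cup\tau$.

(c) Given $b\in\B(F)$ and $\tau\in\T(F)$, let $i$ be the type of a strand in $\tau$. Choose a sample in $L_iF^\circ$ with background $b$. As in (b), some $p$ within $\eta$ of its projection has $\tau(p)=\tau$. Then $L_ip$ is within $\lambda$ of the sample, so it has codeword $b\cup\tau$ by (L1) and \eqref{eq:lift}. Hence $\A\subset\widehat\A$.

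Now let $\xi\in X$. If $\widehat\tau(\xi)=\emptyset$, its codeword is a standard background or a subset of $B$. Otherwise, choose a cell $F$ within $\gamma$ of $\pi\xi$ with $\tau(\pi\xi)\in\T(F)$. By (a), $\widehat\tau(\xi)\in\T(F)$. If $i$ is the type of a strand in $\widehat\tau(\xi)$, then the distance from $\xi$ to $L_iF^\circ$ is less than $N\delta+\|L_i\|\eta<\lambda$. There are three cases.
\begin{itemize}
\item If $i\ge1$, the background of $\xi$ lies in $\B(F)$ by (L2).
\item If $i=0$ and $F$ is bounded, then $F^\circ$ is the origin, and the background is $B$ by (L1).
\item If $i=0$ and $F$ is unbounded, the background is contained in $B$ by (L3).
\end{itemize}
In the first two cases the codeword lies in $\A$. In the third it is a subset of $B\cup\tau_F$.

(d) For an unbounded edge $F$, the set $\B(F)$ has one member $b$. It is $\{K_j\}$ if $F$ starts at $a_j$, and $B$ otherwise. By (S3) and Lemma~\ref{lem:thick}(b), the word $b\cup\tau_F$ is exposed where $F$ leaves $P$. Every strand contains an unbounded edge, so these words include every neuron.

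If $F$ has type $i$, then $\widehat\tau=\tau_F$ at all points of $X$ near the point where $L_iF$ meets $\partial X$. Move slightly along $\partial X$ to avoid the finitely many hyperplanes bounding the large sets. We obtain an exposed codeword containing $\tau_F$. When $i\ge1$, its background is $b$ by (L2). These words again include every neuron.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In both arrangements, give every strand $\sigma_k$ two neurons $k,k'$ with the same receptive field. We keep the notation $\A,\widehat\A$ for the resulting sets of codewords. Add one further neuron $0$, and define
\[
\C_m=\{\emptyset\}\ \cup\ \{\{0\}\cup c\mid c\in\widehat\A\}\ \cup\ \{\{0,\nu\}\mid\nu\ne0\}.
\]
There are $2N+2m+2=4m^2+18m+2$ neurons, and $\{0\}\notin\C_m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first construct the realizations, and then prove the lower bound in three steps.

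\medskip
\noindent\textbf{The realizations.} In the lifted arrangement, assign $X$ to neuron $0$. By Lemmas~\ref{lem:compare}(d) and~\ref{lem:chip}, we can add all the words $\{0,\nu\}$. Hence $d(\C_m)\le m$.

In the planar arrangement, Lemmas~\ref{lem:compare} and~\ref{lem:chip} allow us to add all words of $\widehat\A\setminus\A$ and all singletons. Then assign to neuron $0$ an open disc containing $\overline P$. The resulting code is $\C_m\cup\{\{0\}\}$, which proves part 2. Part 3 follows from Proposition~\ref{prop:hole}.

\medskip
It remains to show that any realization $\{U_\nu\}$ of $\C_m$ in $\R^d$ has $d\ge m$. Put $Y_k=U_k\cap U_{k'}$; we also write this as $Y(\sigma_k)$. A point in the fields of two different nonzero neurons has codeword $\{0\}\cup c$ with $c\in\widehat\A$. In particular this applies to the points of $Y_k$, and so the following rules hold.
\begin{enumerate}
\item[(R1)] If $\sigma_k=\sigma_l\cup\sigma_n$ with $l,n>k$, then $Y_k\subset Y_l\cup Y_n$.
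\item[(R2)] If $\sigma_k\cap\sigma_l=\{x\}$, $x\in\sigma_n$ and $n>k,l$, then $Y_k\cap Y_l\subset Y_n$.
\item[(R3)] If $\sigma_k\cap\sigma_l=\{x\}$ and $x\notin\sigma_n$, then $Y_k\cap Y_l\cap Y_n=\emptyset$.
\end{enumerate}
Indeed, the sets $V_k$ obey these rules by Lemma~\ref{lem:thick}(a) and because their widths increase with $k$. The sets $\widehat V_k$ inherit them by Lemma~\ref{lem:compare}(a).

\medskip
\noindent\textbf{Separating functionals.} Fix $j\in[m]$. Call a neuron \emph{foreign} if, for some $i\in[m]\setminus j$, it is $K_i$ or belongs to a strand of type $i$. Let
\[
G_j=U_{H_j}\cup\bigcup_{\nu\text{ foreign}}U_\nu.
\]
By Lemma~\ref{lem:compare}(b,c), a word of $\widehat\A$ containing $K_i$ or a strand of type $i\ge1$ has background $B$, $B_i^1$, $B_i^2$ or $B_i^3$. For $i\ne j$ the first three contain $H_j$, and in the last case all neurons in the word are foreign. Consequently, for $\nu\ne0$,
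\begin{equation}\label{eq:trace}
G_j\cap U_\nu=
\begin{cases}
U_\nu&\text{if $\nu$ is foreign,}\\
U_{H_j}\cap U_\nu&\text{otherwise.}
\end{cases}
\end{equation}
Every foreign field meets $U_{H_j}$. For $K_i$ this is witnessed by the background $B_i^2$. Each strand of type $i$ contains $u_i$ or $r_i$, where the background contains $H_j$. Thus $G_j$ is connected.

Since $\{0\}\notin\C_m$, the convex set $U_0$ is the union of the other fields. Lemma~\ref{lem:glue} now shows that $G_j$ is convex.

The cells of $M_j^+$ have shadows in $[\theta_j,\infty)v_j$, so no word of $\widehat\A$ contains both this strand and $H_j$. By \eqref{eq:trace}, the open convex sets $G_j$ and $Y(M_j^+)$ are disjoint. There is therefore an affine function $h_j$ with
\[
h_j<0\ \text{ on }G_j,\qquad h_j>0\ \text{ on }Y(M_j^+).
\]

\noindent\textbf{Rebuilding the configuration.} Replace each set $U\subset\R^d$ under discussion by the cone $\{t(x,1)\mid t>0,\ x\in U\}\subset\R^{d+1}$, and extend each $h_j$ to a linear function. The rules (R1)--(R3) persist, and each $Y_k$ is now closed under positive combinations.

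For each of the vertices $x=o,a_j,b_j$, use Lemma~\ref{lem:compare}(c) to choose a vector $x^*$ whose codeword consists of $0$ and the planar codeword of $x$. Then $x^*\in Y_k$ whenever $x\in\sigma_k$. The vectors $o^*,b_i^*$ have background $B$, and $a_i^*$ has background $\{K_i\}$. Hence
\begin{equation}\label{eq:signs}
h_j(o^*)<0,\qquad h_j(b_i^*)<0\ \text{ for all }i,\qquad h_j(a_i^*)<0\ \text{ for }i\ne j.
\end{equation}

We will use the following consequence of (R1). Suppose that a line $\sigma_k$ is followed in the list by its two rays $\sigma_l,\sigma_n$, and that $x\in Y_k\cap Y_l$ and $x'\in Y_k\cap Y_n$. The open sets $Y_l,Y_n$ cover the segment $[x,x']$, and both meet it. So $x+tx'\in Y_l\cap Y_n$ for some $t>0$. By (R2), this vector lies in $Y(\sigma)$ for every later strand $\sigma$ through the common endpoint of the rays.

Apply this to $a_j^*,b_j^*$ in group 1. After rescaling $b_j^*$, the vector
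\[
u_j^*=a_j^*+b_j^*
\]
lies in $Y(\sigma)$ for every strand $\sigma$ through $u_j$ in groups 2--6. Next apply it to $o^*,u_j^*$ in group 2. After rescaling $a_j^*,b_j^*,u_j^*$ by a common positive factor, $o^*+u_j^*$ lies in $Y(\sigma)$ for every strand $\sigma$ through $p_{\{j\}}$ in groups 3--6.

Put $p_I^*=o^*+\sum_{i\in I}u_i^*$. For an arc $I$ with $|I|\ge2$, we claim that $p_I^*$ lies in each $Y(E(I,i))$, and in $Y(\sigma)$ for every strand $\sigma$ through $p_I$ listed after these lines. The first assertion follows by induction on $|I|$ from $p_I^*=p_{I\setminus i}^*+u_i^*$. The second follows from (R2), applied to two ends of $I$. Write $z^*=p_{[m]}^*$ and $z_j^*=p_{[m]\setminus j}^*$.

In group 4, the vectors $z_j^*,a_j^*$ give a number $t_j^*>0$ such that
\[
r_j^*=z_j^*+t_j^*a_j^*\in Y(M_j^+)\cap Y(S_j).
\]
Consider the vector
\[
w_j^*=r_j^*+t_j^*b_j^*=z_j^*+t_j^*u_j^*.
\]
The first expression places it in $Y(S_j)$, and the second in $Y(E([m],j))$. These two strands meet only at $w_j$, so (R2) gives $w_j^*\in Y(T_j)$. We also have $z_j^*\in Y(T_j)$.

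If $t_j^*\ge1$, then $z^*=z_j^*+u_j^*$ lies on the segment $[z_j^*,w_j^*]$, and hence in $Y(T_j)$. But $z^*$ lies in $Y(E([m],1))\cap Y(E([m],2))$, and $z\notin T_j$. This contradicts (R3). Therefore $t_j^*<1$.

\medskip
\noindent\textbf{Diagonal dominance.} Since $r_j^*\in Y(M_j^+)$,
\[
0<h_j(r_j^*)=h_j(o^*)+\sum_{i\ne j}\big(h_j(a_i^*)+h_j(b_i^*)\big)+t_j^*h_j(a_j^*).
\]
Together with \eqref{eq:signs} and $0<t_j^*<1$, this yields
\[
h_j(a_j^*)>\sum_{i\ne j}|h_j(a_i^*)|\qquad\text{for every }j\in[m].
\]
Suppose that $o^*,a_1^*,\dots,a_m^*$ are linearly dependent. Write $\sum_ic_ia_i^*=c_0o^*$ with $c_0\ge0$ and with $c_1,\dots,c_m$ not all zero. All the vectors have positive last coordinate, so the largest coefficient $c_j$ among $c_1,\dots,c_m$ is positive. Using \eqref{eq:signs}, we obtain
\[
0\ge c_0h_j(o^*)=\sum_ic_ih_j(a_i^*)\ge c_j\Big(h_j(a_j^*)-\sum_{i\ne j}|h_j(a_i^*)|\Big)>0,
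\]
which is impossible. Thus $\R^{d+1}$ contains $m+1$ independent vectors, and $d\ge m$.
\end{proof}

\begin{remark}
Deleting neuron $0$ is a bijection from $\C_m$ to a planar code. Its pullback is both a neural ring homomorphism and a ring isomorphism. Realizations of the planar code whose fields have convex union correspond exactly to realizations of $\C_m$. So for every $m\ge2$ there is an arrangement of open convex sets in the plane whose code can be realized with convex union in $\R^d$ if and only if $d\ge m$.
\end{remark}

\section{Proper images and convexity on the line}\label{sec:line}

It is natural to ask whether the proper images in Theorem~\ref{thm:main} could all be made one-dimensional. For large $m$ they cannot.

\begin{theorem}\label{thm:line}
Let $\C$ be a convex code on $n\ge10$ neurons, with $\emptyset\in\C$. If deleting any one neuron gives a code that is convex in dimension $1$, then $d(\C)\le2$.
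\end{theorem}

\begin{corollary}\label{cor:line}
There is a constant $m_0$ such that $d(\C)\le m_0$ for every convex code $\C$ containing $\emptyset$ whose proper images are all convex in dimension $1$.
\end{corollary}

The proof uses two published results. The first is monotonicity \cite[Theorem 1.3]{CGIK}: if $\C'\subset\C$ have the same maximal codewords, then $d(\C)\le d(\C')+1$.

The second is Tucker's characterization of the consecutive ones property \cite{Tuc}, of which we need the following consequence. Suppose that the columns of a binary matrix cannot be ordered so that the ones in each row are consecutive. Then the matrix has a submatrix with the same defect that either has at most four rows, or contains one of the following configurations using all of its rows.
\begin{itemize}
\item \emph{A cycle:} rows $i$ and columns $c_i$, indexed cyclically, where $c_i$ has ones exactly in rows $i,i+1$.
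\item \emph{A path with extra rows:} rows $1,\dots,s$, one or two extra rows, and columns $c_0,\dots,c_s$. Among these columns, row $i$ has ones exactly in $c_{i-1},c_i$, and each extra row has ones in all of $c_1,\dots,c_{s-1}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Consider the matrix whose rows are the neurons and whose columns are the nonempty codewords.

\medskip
\noindent\textbf{Consecutive ones.} Suppose that the columns can be ordered as $c_1,\dots,c_M$ with the ones in each row consecutive. We claim that $c=c_i\cap c_{i+1}$ belongs to $\C$. Otherwise, in a convex realization, $\bigcap_{\nu\in c}U_\nu$ is covered by the fields of the neurons outside $c$. Each such neuron occurs only among $c_1,\dots,c_i$ or only among $c_{i+1},\dots,c_M$. The two resulting unions are disjoint and open, and both meet this convex set, which is impossible.

Now assign $c_i$ to the interval $(i-1,i)$, assign $c_i\cap c_{i+1}$ to the point $i$ for $1\le i<M$, and assign $\emptyset$ elsewhere. This realizes $\C$ on the line.

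\medskip
Otherwise Tucker's theorem applies. After any row is deleted, the columns can be ordered according to a realization on the line. So the submatrix uses all $n$ rows.

We will use one fact about intervals. Suppose that open intervals $I_1,\dots,I_s$ and points $x_0,\dots,x_s$, with $s\ge2$, satisfy $x_h\in I_i$ exactly when $h\in\{i-1,i\}$. Then $x_{i-1}$ and $x_i$ are neighbors among these points. After a reflection, $x_0<\dots<x_s$, and $I_i$ lies strictly between $x_{i-2}$ and $x_{i+1}$ whenever those points exist. In particular, $I_i\cap I_l=\emptyset$ if $|i-l|\ge3$. In each realization below, $x_h$ denotes a point representing the column $c_h$.

\medskip
\noindent\textbf{A path with extra rows.} Here $s\ge8$. Deleting an extra neuron shows that path neurons whose indices differ by at least three never fire together. The codeword $c_4$ consists of $4$, $5$ and the extra neurons.

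Realize the code without neuron $s$ on the line, and keep the part of the union of the path intervals lying to the left of $x_4$. Every point kept lies in some $I_i$ with $i\le5$. Since $i$ never fires with $s$, the word at that point belongs to $\C$. Similarly, realize the code without neuron $1$, and keep the part of the union of the path intervals lying to the right of $x_4$. Its points lie in intervals $I_i$ with $i\ge4$, so their words also belong to $\C$.

Join the two pieces at $x_4$, and assign $\emptyset$ elsewhere. A neuron outside $c_4$ occurs on only one side, so all fields are open intervals. The resulting code $\C'\subset\C$ contains every codeword that includes a path neuron other than $4$ and $5$. Every other codeword is a subset of $c_4\in\C'$. Monotonicity gives $d(\C)\le2$.

\medskip
\noindent\textbf{A cycle.} Deleting any neuron leaves a path. Hence neurons at cyclic distance at least three never fire together. For each $i$, realize the code without neuron $i+5$ on the line, and keep the segment $[x_{i-1},x_i]$. It lies in $I_i$ and meets no intervals except $I_{i-1},I_i,I_{i+1}$. Its words belong to $\C$, since $i$ never fires with $i+5$.

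The fact about intervals also shows that every nonempty codeword has the form $\{i\}$, $\{i,i+1\}$ or $\{i-1,i,i+1\}$. Each such codeword occurs on the $i$th segment: the second at its endpoint $x_i$, and the other two because they can occur nowhere else in that realization.

Join the $n$ segments into a circle, giving them equal lengths. Each neuron occupies an open arc contained in three consecutive segments, and thus shorter than a semicircle. The open sectors over these arcs are convex, and they realize $\C$ in the plane.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
Delete neurons for as long as some deletion is an isomorphism. This changes neither the dimension nor the hypothesis. In the remaining code, every deletion gives a proper image. If at least ten neurons remain, Theorem~\ref{thm:line} applies. Otherwise the code is one of finitely many convex codes on at most nine neurons.
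\end{proof}

\begin{thebibliography}{99}

\bibitem{CIVY} C. Curto, V. Itskov, A. Veliz-Cuba, and N. Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bull. Math. Biol.} 75 (2013).

\bibitem{CY} C. Curto and N. Youngs. Neural ring homomorphisms and maps between neural codes. arXiv:1511.00255.

\bibitem{Jmor} R. A. Jeffs. Morphisms of neural codes. arXiv:1806.02014.

\bibitem{JLY} R. A. Jeffs, C. Lienkaemper, and N. Youngs. Order-forcing in neural codes. arXiv:2011.03572.

\bibitem{JT} R. A. Jeffs and T.-T. Trang. Covering relations in the poset of combinatorial neural codes. arXiv:2512.04241.

\bibitem{Jdim} R. A. Jeffs. Embedding dimension phenomena in intersection complete codes. arXiv:1909.13406.

\bibitem{CGIK} J. Cruz, C. Giusti, V. Itskov, and B. Kronholm. On open and closed convex codes. arXiv:1609.03502.

\bibitem{GJMS} B. Gambacini, R. A. Jeffs, S. Macdonald, and A. Shiu. Non-monotonicity of closed convexity in neural codes. arXiv:1912.00963.

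\bibitem{CJLRS} P. Chan, K. Johnston, J. Lent, A. Ruys de Perez, and A. Shiu. Nondegenerate neural codes and obstructions to closed-convexity. arXiv:2011.04565.

\bibitem{Nak} S. Nakajima. \"Uber konvexe Kurven und Fl\"achen. \emph{T\^ohoku Math. J.} 29 (1928).

\bibitem{Tie} H. Tietze. \"Uber Konvexheit im kleinen und im gro\ss en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. \emph{Math. Z.} 28 (1928).

\bibitem{JN} R. A. Jeffs and I. Novik. Convex union representability and convex codes. arXiv:1808.03992.

\bibitem{KLR} A. Kunin, C. Lienkaemper, and Z. Rosen. Oriented matroids and combinatorial neural codes. arXiv:2002.03542.

\bibitem{AKPV} O. Aichholzer, M. Korman, A. Pilz, and B. Vogtenhuber. Geodesic order types. \emph{Algorithmica} 70 (2014).

\bibitem{Tuc} A. Tucker. A structure theorem for the consecutive 1's property. \emph{J. Combin. Theory Ser. B} 12 (1972).

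\end{thebibliography}
\end{document}
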